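# Optimal Test-then-Punish: Exact Rates for Statistical Enforcement in Repeated Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a test-then-punish profile, players follow an agreed mixed action profile until a sequential test raises an alarm, and then revert to a stage Nash equilibrium. Capitaine, Scheid, Boursier, Durmus and Jordan (2026) proved two approximate Folk Theorems for such profiles. With discount factor $\beta$, one has error of order $(1-\beta)^{1/5}$ and covers stationary deviations. The other has error of order about $(1-\beta)^{1/3}$ and covers likely histories. We determine the best that any test can do. Against all deviations, the optimal error is $(C+o(1))\sqrt{1-\beta}$. We characterize $C$ exactly, both for Nash equilibrium and for subgame perfection at every history. The result holds for any finite public monitoring structure, under a detectability condition that is also necessary. In the original model, a cumulative-sum test with interest attains the optimal order. In a class of games that includes symmetric partnerships it also attains the optimal constant, and subgame perfection costs exactly a factor of two. Finally, we prove that subgame perfection and control of false alarms are incompatible for every test, outside degenerate cases.

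## 1 Introduction

A long-run agreement survives when breaking it is likely to end it. Often the parties see only noisy traces of each other's conduct. A partner's effort shows through output, and an inspector's sampling rate shows through the files actually opened. Ending the agreement is then a statistical decision. A strict rule ends it by mistake, while a lenient rule invites cheating.

Capitaine et al. (2026) model this decision as a sequential hypothesis test and study two tests. Their anytime test rarely punishes compliant players, but its guarantee is a Nash property against stationary deviations. Their batch test handles all deviations after most histories, but it eventually punishes compliant players with probability one. These results leave two questions open. *How close to equilibrium can the best test bring the players?* And *can one test be subgame perfect while rarely raising a false alarm?*

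We answer the first question with an exact asymptotic characterization. A test has a *loss*, the surplus destroyed by false alarms, and a *slack* for each player, the most that player can gain by deviating. We find all combinations of loss and slacks that are attainable on the scale $\sqrt{1-\beta}$. The optimal tests keep a debt that accrues interest. Weak evidence then leads to a distant punishment, which costs little, and strong evidence leads to a prompt one.

The answer to the second question is no. Table 1 compares the guarantees.

| Test | Equilibrium | Deviations | Type I control | Order of $1-\beta$ for error $\varepsilon$ |
|---|---|---|---|---|
| Capitaine et al., anytime | Nash | stationary | yes | $\varepsilon^5$ |
| Theorem 1 | Nash | all | yes | $\varepsilon^2/\log(1/\varepsilon)$ |
| Capitaine et al., batch | perfect at likely histories | all | no | $\varepsilon^3/\log(1/\varepsilon)$ |
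| Theorem 2 | perfect at all histories | all | impossible | $\varepsilon^2$, optimal |

*Table 1. Guarantees for a fixed game. In the first two rows the Type I level is $\varepsilon$.*

Our contributions are the following.

1. **Explicit tests.** Two simple tests give bounds valid at every discount factor (Theorems 1 and 2).
2. **An impossibility theorem.** No test combines subgame perfection with Type I control (Theorem 3).
3. **The optimal Folk Theorem for tests.** Our main result characterizes the attainable losses and slacks for any number of players (Theorem 4). The frontier is explicit when one minimum-variance statistic monitors everyone (Theorem 5).

### Related work

The closest work is Capitaine et al. (2026). Gauthier et al. (2026) use e-values to detect deviations, without making the detector part of an equilibrium. Approximate equilibria built on statistical reviews go back at least to Radner (1981); see also Fudenberg and Levine (1991). Our notion of approximate perfection follows Mailath et al. (2005).

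Exact Folk Theorems use richer strategies. They hold when actions are observed (Fudenberg and Maskin, 1991) or under identifiability assumptions (Fudenberg et al., 1994), and they can fail otherwise (Radner et al., 1986). Hörner and Takahashi (2016) and Sugaya and Wolitzky (2025) find square-root orders for the inefficiency of exact equilibria. Our problem differs because the only instrument is one irreversible alarm shared by all players. We need no pairwise identifiability, and we obtain sharp constants. Our lower bounds apply to test-then-punish profiles only.

Several ingredients are borrowed. Cumulative sums are due to Page (1954), and credit lines with termination appear in DeMarzo and Sannikov (2006). Promised values come from Abreu et al. (1990), and their decomposition along tangent planes from Fudenberg et al. (1994). Sugaya and Wolitzky (2023) relate incentives to variance. The Gaussian profile in Appendix D appears in Mertens and Zamir (1976), and smoothing a Bellman inequality is a device of Krylov (2000). The proof of Theorem 3 is in the spirit of Cripps et al. (2004).

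### Organization

Section 2 presents the model. Section 3 gives the explicit tests and the impossibility theorem. Section 4 characterizes optimal tests. Proofs are in the appendices.

## 2 Setting and Detectability

**Notations.** We write $\lambda=1-\beta$ and $r=\sqrt{(1-\beta)/(1+\beta)}$, so that $r^2=\lambda^2\sum_{t\ge0}\beta^{2t}$. The variable $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$. The $i$th unit vector of $\mathbb R^N$ is $\mathbf 1_i$. Asymptotic statements concern a fixed game as $\beta\to1$.

### 2.1 Framework

Each player $i\in[N]$ has a finite action set $\mathcal A^i$ and a utility $u^i:\prod_j\mathcal A^j\to[0,1]$. In round $t\ge0$, the action profile $A_t$ generates a public signal $Y_t$ with law $p_{A_t}$ on a finite set $\mathcal Y$. The public history is $h_t=(Y_0,\dots,Y_{t-1})$. Player $i$ maximizes the expectation of $\lambda\sum_t\beta^tu^i(A_t)$. Capitaine et al. study *canonical monitoring*, where $Y_t=A_t$.

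Fix a cooperative mixed profile $\mathbf w$ with payoffs $v^i$ and a stage Nash equilibrium $\mathbf b$ with payoffs $\underline u^i$. We assume $d^i=v^i-\underline u^i>0$. Let $p$ be the signal law under $\mathbf w$. For a mixed action $\alpha$ of player $i$, let $p^i_\alpha$ be the signal law under $(\alpha,w^{-i})$, and define the normalized gain
$$g^i(\alpha)=\frac{u^i(\alpha,w^{-i})-v^i}{d^i}.$$
A finite public lottery over profiles also fits this framework. One takes maps from lottery outcomes to actions as the actions, and appends the outcome to the signal.

A *test* is a stopping time $\tau\in\{0,1,\dots,\infty\}$, with $\{\tau\le t\}$ determined by $h_t$. Its test-then-punish profile plays $\mathbf w$ in rounds $t<\tau$ and $\mathbf b$ afterwards. We write $\tau|h_t$ for the test $(\tau-t)^+$ that remains after $h_t$. Under $\mathbb P$ and $\mathbb E$ the signals are i.i.d. with law $p$, which describes compliant play up to $\tau$. Define
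$$\ell(\tau)=\mathbb E[\beta^\tau],\qquad G^i(\tau)=\sup_{s}\mathbb E^{s}\Big[\lambda\sum_{t<\tau}\beta^tg^i(A^i_t)-\beta^\tau\Big],\qquad e^i(\tau)=\ell(\tau)+G^i(\tau).$$
The supremum is over all strategies $s$ of player $i$, including private ones, while the others comply.

Compliance pays $v^i-d^i\ell(\tau)$. Since $b^i$ is optimal after the alarm, a best response pays $v^i+d^iG^i(\tau)$. The largest gain from deviating is therefore $d^ie^i(\tau)\ge0$. We call $\ell$ the *loss* and $e^i$ the *slack*, and we set $\bar e^i(\tau)=\sup_he^i(\tau|h)$.

**Definition 1.** The profile is an *$\varepsilon$-NE* if $d^ie^i(\tau)\le\varepsilon$ for all $i$. It is an *$\varepsilon$-SPNE* if $d^i\bar e^i(\tau)\le\varepsilon$ for all $i$. It is an *$(\varepsilon,\delta)$-HP-SPNE* if $\mathbb P(\max_id^ie^i(\tau|h_t)>\varepsilon)\le\delta$ for every $t$.

The last notion is the high-probability relaxation of Capitaine et al. We study the optimal errors
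$$\varepsilon_{\rm NE}(\beta)=\inf_\tau\max\{\ell,e^1,\dots,e^N\},\qquad \varepsilon_{\rm SP}(\beta)=\inf_\tau\max\{\ell,\bar e^1,\dots,\bar e^N\}.$$
These measure errors as fractions of the surpluses $d^i\le1$.

### 2.2 Detectability and scores

**Condition 1 (Detectability).** For all $i$ and $\alpha$, if $p^i_\alpha=p$ then $g^i(\alpha)\le0$.

A *score* for player $i$ is a function $f:\mathcal Y\to\mathbb R$ such that
$$E_p[f]=0\qquad\text{and}\qquad E_{p^i_a}[f]\ge g^i(a)\quad\text{for all }a\in\mathcal A^i.$$
Let $\mathcal F^i$ be the set of these scores. Put $\sigma_i^2=\min_{f\in\mathcal F^i}E_p[f^2]$ and $\sigma_*=\max_i\sigma_i$. A *common score* is an element of $\bigcap_i\mathcal F^i$. The following facts are of a standard kind.

**Proposition 1.**

1. *Condition 1 holds if and only if every $\mathcal F^i$ is nonempty. If it fails, then $\inf_\beta\varepsilon_{\rm NE}(\beta)>0$.*
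2. *Under canonical monitoring, $y\mapsto g^i(y^i)$ is a score for player $i$, and $\sigma_i^2=\operatorname{Var}_{w^i}(g^i)$. Moreover, $\sum_ig^i(y^i)$ is a common score, with variance $\sum_i\sigma_i^2$.*

## 3 Equilibrium Under Imperfect Monitoring via Debt Accounts

A deviation need not be detected quickly, provided its gain is eventually repaid. We charge the score to an account that bears interest at rate $1/\beta-1$. The alarm sounds when the balance reaches $1$, the normalized value of all future cooperation.

### 3.1 Anytime testing against arbitrary deviations

Fix $\gamma\in(0,1)$ and scores $f^i\in\mathcal F^i$. Let $M_i=\max f^i$, $R_i=\max f^i-\min f^i$ and $c_i=R_i\,r\sqrt{\log(N/\gamma)/2}$. Define
$$D^i_0=-c_i,\qquad D^i_{t+1}=\frac{D^i_t+\lambda f^i(Y_t)}{\beta},\qquad\tau=\inf\{t:\max_iD^i_t\ge1\}.\tag{1}$$

**Theorem 1.** *For every $\beta\in(0,1)$, the test (1) satisfies $\mathbb P(\tau<\infty)\le\gamma$ and*
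$$\ell\le\min\Big\{\gamma,\ r\Big(\sum_jE_p[(f^j)^2]\Big)^{1/2}\Big\},\qquad e^i\le\ell+c_i+\lambda(1+M_i).$$
*Under canonical monitoring with $f^i(y)=g^i(y^i)$, payoffs lie in $[(1-\gamma)v^i,v^i]$, and the profile is an $\varepsilon$-NE with*
$$\varepsilon=\gamma+r\sqrt{\log(N/\gamma)/2}+\lambda.$$

This removes the stationarity restriction from the anytime result of Capitaine et al. The last bound depends on neither the number of actions nor the smallest probability in $\mathbf w$.

### 3.2 Subgame perfection via cumulative sums

Under (1), a lucky player accumulates credit and can later spend it. To obtain perfection, we forbid credit. For a common score $f$, define
$$D_0=0,\qquad D_{t+1}=\frac{(D_t+\lambda f(Y_t))^+}{\beta},\qquad\tau=\inf\{t:D_t\ge1\}.\tag{2}$$

**Theorem 2.** *Let $\sigma^2=E_p[f^2]$ and $M=\max f$. For every $\beta\in(0,1)$, the test (2) satisfies*
$$\ell\le\sigma r,\qquad\bar e^i\le\sigma r+\lambda(1+M)\quad\text{for all }i.$$
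*Suppose that, from some history until the alarm, player $i$ alone deviates and uses mixed actions with $g^i\ge\theta>0$. Then the expected time to the alarm is at most $(1+\lambda M)/(\beta\lambda\theta)$.*

By Proposition 1, this applies to every game with canonical monitoring. Compared with the batch result of Capitaine et al., no history is excluded and the exponent improves from $1/3$ to $1/2$.

**Remark 1.** The batch result also allows $d^i=0$. In that case, under canonical monitoring, run (2) with $\lambda^{1/4}$ in place of each vanishing $d^i$. Then $\sigma$ and $M$ are $O(\lambda^{-1/4})$, and the substitution misstates continuation payoffs by at most $\lambda^{1/4}$. We obtain an $O(\lambda^{1/4})$-SPNE with loss $O(\lambda^{1/4})$. In this boundary case we strengthen the equilibrium notion but obtain a slower rate.

### 3.3 The trade-off holds for every test

**Theorem 3.** *Suppose player $i$ has an action $a$ with $g^i(a)>0$ and $\operatorname{supp}p^i_a\subseteq\operatorname{supp}p$. Let $\varepsilon<d^ig^i(a)$. For every $\beta$, any test that yields an $(\varepsilon,\delta)$-HP-SPNE satisfies*
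$$\mathbb P(\tau<\infty)\ge1-\delta.$$
*In particular, any test that yields an $\varepsilon$-SPNE raises a false alarm almost surely.*

Under canonical monitoring, such an action exists exactly when $\sigma_*>0$. Capitaine et al. proved almost sure false punishment for their batch test. Theorem 3 shows that changing the test cannot restore Type I control.

## 4 Optimal Equilibrium Under Imperfect Monitoring via Potentials

Assume Condition 1. For a positive definite $N\times N$ matrix $H$, let
$$\Gamma(H)=\min\Big\{\tfrac12E_p[f^\top H^{-1}f]:\ f=(f^1,\dots,f^N),\ f^i\in\mathcal F^i\Big\}.$$
Under canonical monitoring, $\Gamma(H)=\sum_i\sigma_i^2/(2H_{ii})$; see Lemma 1.

Let $Q=\{q\in\mathbb R_+^N:|q|\le1\}$, where $|q|=\sum_iq_i$. A point $q$ puts weight $q_i$ on the slack of player $i$ and weight $1-|q|$ on the loss. For $x=(x_0,\dots,x_N)$, write
$$B_x(q)=(1-|q|)x_0+\sum_iq_ix_i.$$

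**Definition 2.** A *potential* is a $C^2$ function $\psi$ on a neighborhood of $Q$ such that, for every $q\in Q$, the matrix $H_q=-\nabla^2\psi(q)$ is positive definite and
$$\psi(q)>\Gamma(H_q).$$
Its tangent plane at $q$ is $T_q(q')=\psi(q)+\langle\nabla\psi(q),q'-q\rangle$.

Potentials exist: one is $\Gamma(2\,\mathrm{Id})+2-\|q\|^2$. Define the nonempty, upward closed sets
$$\begin{aligned}
\mathcal R_{\rm NE}&=\operatorname{cl}\{x:\text{some potential has }\psi\le B_x\text{ on }Q\},\\
\mathcal R_{\rm SP}&=\operatorname{cl}\{x:\text{some potential has }\psi\le B_x\text{ on }Q\text{ and }T_q(\mathbf 1_i)\le x_i\text{ for all }q\in Q,\ i\in[N]\}.
\end{aligned}$$

Given a sequence $\beta_n\to1$, call $x$ *attainable* if there are tests $\tau_n$ such that, at discount factor $\beta_n$,
$$\ell(\tau_n)\le(x_0+o(1))\sqrt{1-\beta_n},\qquad e^i(\tau_n)\le(x_i+o(1))\sqrt{1-\beta_n}\quad\text{for all }i.$$
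Call $x$ *perfectly attainable* if this holds with $\bar e^i$ in place of $e^i$.

**Theorem 4.** *Assume Condition 1. Along every sequence $\beta_n\to1$, the attainable set is $\mathcal R_{\rm NE}$ and the perfectly attainable set is $\mathcal R_{\rm SP}$.*

The proof turns any potential into a deterministic test, without a common score. The test stops when a nonnegative martingale crosses the falling boundary $\beta^t$. Conversely, any sequence of tests yields potentials that perform arbitrarily close to it.

### 4.1 Explicit frontiers via the Gaussian profile

Let
$$m_{\rm NE}(z)=\phi(z)-z(1-\Phi(z)),\qquad m_{\rm SP}(z)=\phi(z)/\Phi(z).$$
For $\sigma>0$ and $\bullet\in\{\rm NE,SP\}$, define
$$\mathcal G_\bullet(\sigma)=\{(x_0,x_1):X_0\ge m_\bullet(X_1-X_0)\},\qquad\text{where }X_k=\sqrt2\,x_k/\sigma.$$

**Theorem 5.** *Assume Condition 1, and let $\bullet\in\{\rm NE,SP\}$.*

1. *If $x\in\mathcal R_\bullet$ and $\sigma_i>0$, then $(x_0,x_i)\in\mathcal G_\bullet(\sigma_i)$.*
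2. *Let $f$ be a common score with variance $\sigma^2>0$, and let $(x_0,x_1)\in\mathcal G_\bullet(\sigma)$. Then $(x_0,x_1,\dots,x_1)\in\mathcal R_\bullet$. With $z=X_1-X_0$, this point is attained by $\tau=\inf\{t:D_t\ge1\}$, where $D_0=-z\sigma r$ and*
$$D_{t+1}=\frac{D_t+\lambda f(Y_t)}\beta\quad({\rm NE}),\qquad D_{t+1}=\max\Big\{D_0,\frac{D_t+\lambda f(Y_t)}\beta\Big\}\quad({\rm SP}).$$

**Corollary 1.** *Under Condition 1, the limits*
$$C_\bullet=\lim_{\beta\to1}\frac{\varepsilon_\bullet(\beta)}{\sqrt{1-\beta}}=\min_{x\in\mathcal R_\bullet}\ \max_{0\le k\le N}x_k$$
*exist and are finite. They satisfy $C_{\rm NE}\ge\sigma_*/(2\sqrt\pi)$ and $C_{\rm SP}\ge\sigma_*/\sqrt\pi$. A common score of variance $\sigma^2$ gives $C_{\rm NE}\le\sigma/(2\sqrt\pi)$ and $C_{\rm SP}\le\sigma/\sqrt\pi$. In particular, if some common score has variance $\sigma_*^2>0$, then*
$$\varepsilon_{\rm NE}(\beta)\sim\frac{\sigma_*}2\sqrt{\frac{1-\beta}\pi},\qquad\varepsilon_{\rm SP}(\beta)\sim\sigma_*\sqrt{\frac{1-\beta}\pi},$$
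*and the test (2) attains the second expression.*

Under canonical monitoring, (2) is therefore asymptotically within a factor $\sqrt N$ of optimal whenever $\sigma_*>0$. It is asymptotically optimal when exactly one $\sigma_i$ is positive. The closed forms also apply to symmetric problems in which all players have the same $g^i$ and $p^i_a$.

Consider, for example, a partnership of the type studied by Radner et al. (1986) and Fudenberg et al. (1994). The project succeeds with probability $2/3$, $1/3$ or $0$ when two, one or no partners work, and only its outcome is observed. Before rescaling to $[0,1]$, payoffs are $(1,1)$ if both work, $(0,0)$ if both shirk, and $(-1,2)$ if only the first works, and symmetrically. Exact public equilibria stay away from efficiency. The minimum-variance score is $2$ after failure and $-1$ after success, so $\sigma_*^2=2$. Hence $\varepsilon_{\rm SP}(\beta)\sim\sqrt{2(1-\beta)/\pi}$.

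## 5 Conclusion

When $\sigma_*>0$, the best test-then-punish profiles have error of exact order $\sqrt{1-\beta}$, and a variational problem gives the constant. Subgame perfection at every history preserves this order, but it makes an eventual false alarm certain. We do not have a closed form for the constant in general. The optimal rate when some $d^i=0$ remains open, as do extensions to minmax punishments and private signals.

## A Statistical and Analytic Background

**(F1)** Let $W_t$ be independent and centered, with values in intervals of lengths $l_t$. For $c>0$, the maximal inequality of Hoeffding (1963) gives
$$\mathbb P\Big(\exists n:\sum_{t<n}W_t\ge c\Big)\le\exp\Big(-2c^2\Big/\sum_tl_t^2\Big).$$

**(F2)** A convex quadratic that is bounded below on a nonempty polyhedron attains its minimum there (Frank and Wolfe, 1956). The Karush–Kuhn–Tucker conditions hold at a minimizer, because the constraints are affine.

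**(F3)** A uniformly bounded sequence of concave functions on $\operatorname{int}Q$ has a locally uniformly convergent subsequence. A bounded concave function on $\operatorname{int}Q$ is locally Lipschitz, is differentiable almost everywhere, and extends continuously to the simplex $Q$ (Rockafellar, 1970, Theorems 10.9, 10.4, 25.5 and 10.3).

## B Proofs on Scores

**Proof of Proposition 1.** (1) By Farkas' lemma, $\mathcal F^i$ is empty if and only if there are $k_a\ge0$ and $\nu\in\mathbb R$ with $\sum_ak_ap^i_a=\nu p$ and $\sum_ak_ag^i(a)>0$. Summing over signals gives $\nu=\sum_ak_a>0$. Such multipliers therefore exist exactly when some mixed action $\alpha=k/\nu$ violates Condition 1.

In that case, let $g=g^i(\alpha)>0$. Playing $\alpha$ until the alarm leaves the law of $\tau$ unchanged. Hence $e^i\ge g(1-\ell)$, and so $\max\{\ell,e^i\}\ge g/(1+g)$.

(2) The coordinates $Y^j$ are independent and $g^j(w^j)=0$. This shows that both functions are scores, and it gives their variances.

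Now let $f\in\mathcal F^i$. Then $E_p[f\mid Y^i]\ge g^i(Y^i)$ almost surely. Both sides have mean zero, so they are equal. Jensen's inequality gives $E_p[f^2]\ge\operatorname{Var}_{w^i}(g^i)$. ∎

We also need a dual formula for $\Gamma$. A *direction* is a pair $(\xi,\mu)$, with $\xi:\mathcal Y\to\mathbb R^N$, for which there are $\nu_i\ge0$ and mixed actions $\alpha^i$ such that
$$p(y)\xi^i(y)=\nu_i\big(p^i_{\alpha^i}(y)-p(y)\big)\quad\text{for all }i,y,\qquad\mu=\sum_i\nu_ig^i(\alpha^i).$$
Directions form a cone and satisfy $E_p[\xi]=0$.

**Lemma 1.** *Under Condition 1,*
$$\Gamma(H)=\max_{(\xi,\mu)}\Big\{\mu-\tfrac12E_p[\xi^\top H\xi]\Big\}\qquad\text{and}\qquad\Gamma(H)\ge\frac{\sigma_i^2}{2H_{ii}}\quad\text{for all }i.$$
*Under canonical monitoring, $\Gamma(H)=\sum_i\sigma_i^2/(2H_{ii})$.*

*Proof.* For any vector of scores $f$ and any direction,
$$\mu\le E_p[\xi^\top f]\le\tfrac12E_p[\xi^\top H\xi]+\tfrac12E_p[f^\top H^{-1}f].$$
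Let $f$ attain $\Gamma(H)$, and put $\xi=H^{-1}f$. By (F2), there are multipliers $k^i_a\ge0$ and $\nu_i\in\mathbb R$ with
$$p\,\xi^i=\sum_ak^i_ap^i_a-\nu_ip.$$
Since $E_p[\xi]=0$, we have $\nu_i=\sum_ak^i_a$. Take $\alpha^i=k^i/\nu_i$, or $\alpha^i=w^i$ if $\nu_i=0$. This defines a direction. For it, the first inequality above is an equality by complementary slackness, and the second because $f=H\xi$.

The lower bound follows from the Cauchy–Schwarz inequality $(f^i)^2\le H_{ii}\,f^\top H^{-1}f$.

Under canonical monitoring, $\nu_i>0$ forces $\operatorname{supp}\alpha^i\subseteq\operatorname{supp}w^i$. Thus, up to $p$-null sets, $\xi^i$ ranges over all centered functions of $Y^i$, and $\mu=\sum_iE_p[\xi^ig^i(Y^i)]$. By independence, the objective equals
$$\sum_iE_p\big[\xi^ig^i(Y^i)-\tfrac12H_{ii}(\xi^i)^2\big].$$
It is maximized at $\xi^i=g^i(Y^i)/H_{ii}$, which gives the formula. ∎

## C Proofs for Debt Accounts

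**Lemma 2.** *Let $\tau\ge1$ be a test and let $\eta\ge0$. Suppose $D_t\in\mathbb R$ and $f_t\in\mathcal F^i$ are functions of $h_t$ such that, whenever $t<\tau$,*
$$D_t+\lambda f_t(Y_t)\le\beta D_{t+1}\le\beta+\eta.$$
*Then $G^i(\tau)\le\eta-D_0$.*

*Proof.* For $n\ge1$, telescoping gives
$$\lambda\sum_{t<\tau\wedge n}\beta^tf_t(Y_t)\le\beta^{\tau\wedge n}D_{\tau\wedge n}-D_0\le\beta^{\tau\wedge n}+\eta-D_0.$$
Fix any strategy of player $i$. On $\{t<\tau\}$, the conditional mean of $f_t(Y_t)$, given that player's information and $A^i_t$, is at least $g^i(A^i_t)$. Take expectations, replace $f_t(Y_t)$ by $g^i(A^i_t)$, and let $n\to\infty$ by dominated convergence. ∎

**Proof of Theorem 1.** Let $S^i_t=\lambda\sum_{k<t}\beta^kf^i(Y_k)$, so that $\beta^tD^i_t=S^i_t-c_i$. An alarm at time $t$ requires $S^i_t\ge c_i+\beta^t$ for some $i$.

If $R_i=0$, then $f^i=0$ and account $i$ never triggers. Otherwise, (F1) bounds the probability that it triggers by $\exp(-2c_i^2/(R_ir)^2)=\gamma/N$. Hence $\ell\le\mathbb P(\tau<\infty)\le\gamma$.

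We also have $\beta^\tau\mathbb 1\{\tau\le n\}\le\|S_{\tau\wedge n}\|$ and $\mathbb E\|S_{\tau\wedge n}\|^2\le r^2\sum_jE_p[(f^j)^2]$. This gives the second bound on $\ell$.

Before the alarm, $\beta D^i_{t+1}\le1+\lambda M_i=\beta+\lambda(1+M_i)$. Lemma 2 yields $G^i\le c_i+\lambda(1+M_i)$.

In the canonical case, $d^i\le v^i\le1$, $d^iR_i\le1$, and $d^i(1+M_i)=\max_au^i(a,w^{-i})-\underline u^i\le1$. The last claim follows. ∎

**Proof of Theorem 2.** After the alarm all slacks vanish. After any other history, the remaining test is (2) started from some $D_0\in[0,1)$. Fix such a $D_0$.

Put $W_t=\beta^tD_t$, so that $W_{t+1}=(W_t+\lambda\beta^tf(Y_t))^+$. Since $f$ is centered,
$$\mathbb E[W_{t+1}^2\mid h_t]\le W_t^2+\lambda^2\beta^{2t}\sigma^2.$$
Thus $\mathbb E[W_{\tau\wedge n}^2]\le D_0^2+\sigma^2r^2$. As $W_{\tau\wedge n}\ge\beta^\tau\mathbb 1\{\tau\le n\}$, we get $\ell\le D_0+\sigma r$. Taking $D_0=0$ gives the stated loss bound.

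Lemma 2 gives $G^i\le\lambda(1+M)-D_0$. Adding the two inequalities bounds the slack uniformly in $D_0$.

Finally, $D_{t+1}\ge D_t+\lambda f(Y_t)$. Under the stated deviation $s$, this gives
$$\lambda\theta\,\mathbb E^s[\tau\wedge n]\le\mathbb E^s[D_{\tau\wedge n}]\le(1+\lambda M)/\beta.$$
Let $n\to\infty$. ∎

**Proof of Theorem 3.** Write $g=g^i(a)$ and $\kappa=\max_{y\in\operatorname{supp}p}p^i_a(y)/p(y)$. Let $\gamma_t=\mathbb P(\tau<\infty\mid h_t)$. By Lévy's zero–one law, $\gamma_t\to0$ almost surely on $\{\tau=\infty\}$.

Suppose that after $h_t$ player $i$ plays $a$ until the alarm. An alarm within $n$ rounds then has probability at most $\kappa^n\gamma_t$. Therefore
$$e^i(\tau|h_t)\ge G^i(\tau|h_t)\ge g-(1+g)(\kappa^n\gamma_t+\beta^n).$$
Let $t\to\infty$ and then $n\to\infty$. We obtain $\liminf_te^i(\tau|h_t)\ge g$ almost surely on $\{\tau=\infty\}$. By Fatou's lemma,
$$\delta\ge\liminf_t\mathbb P\big(d^ie^i(\tau|h_t)>\varepsilon\big)\ge\mathbb P(\tau=\infty).\qquad∎$$

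## D Proofs for Optimal Tests

### D.1 Proof of Theorem 4: from potentials to tests

Both attainable sets are closed, by a diagonal argument. It therefore suffices to treat a vector $x$ that has a potential $\psi$ as in the definition of $\mathcal R_\bullet$. By concavity, $T_q\ge\psi>0$ on $Q$.

**Step 1: an affine function $B\ge\psi$ on $Q$ dominates some $T_q$ on $Q$.** Let $q$ minimize $B-\psi$ over $Q$. The affine function $B-T_q$ has the same value and gradient at $q$ as $B-\psi$. By the first-order condition, it is also minimized over $Q$ at $q$, where it is nonnegative.

**Step 2: decomposing a tangent plane.** The inequality $\psi(q)>\frac12E_p[f^\top H_q^{-1}f]$ is open in $q$ for fixed $f$. By compactness, there are $\eta>0$ and a map $q\mapsto f_q\in\prod_i\mathcal F^i$ with finite range such that
$$\psi(q)\ge\eta+E_p[c_q],\qquad\text{where }c_q(y)=\tfrac12f_q(y)^\top H_q^{-1}f_q(y).$$
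Both $f_q$ and $c_q$ are uniformly bounded. Define affine functions $B_{q,y}$ by
$$\beta B_{q,y}(q')=T_q(q')-\sqrt\lambda\,\langle f_q(y),q'-q\rangle+\lambda\big(c_q(y)-E_p[c_q]\big).\tag{3}$$

We claim that, for $\beta$ close to $1$, $B_{q,y}\ge\psi$ on $Q$ for all $q$ and $y$. With $\Delta=q'-q$,
$$\beta(B_{q,y}-\psi)(q')=(T_q-\psi)(q')+\lambda\psi(q')-\sqrt\lambda\,\langle f_q(y),\Delta\rangle+\lambda\big(c_q(y)-E_p[c_q]\big).$$
By strong concavity, the first term is at least a positive constant times $\|\Delta\|^2$. Hence there is $R$, independent of $\beta$, such that the expression is nonnegative when $\|\Delta\|\ge R\sqrt\lambda$. When $\|\Delta\|\le R\sqrt\lambda$, Taylor's formula shows that it equals
$$\tfrac12\big\|H_q^{1/2}\Delta-\sqrt\lambda\,H_q^{-1/2}f_q(y)\big\|^2+\lambda\big(\psi(q)-E_p[c_q]\big)+o(\lambda),$$
uniformly in $q,q',y$. This is at least $\lambda\eta+o(\lambda)$, which proves the claim.

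**Step 3: the test.** By Step 1, choose $q_0$ with $T_{q_0}\le B_x$ on $Q$. Given $q_t$ and $Y_t$, write $B_t=B_{q_t,Y_t}$ and choose $q_{t+1}$ with $T_{q_{t+1}}\le B_t$ on $Q$. Define
$$L_0=\sqrt\lambda\,T_{q_0}(0),\qquad\beta L_{t+1}=L_t+\sqrt\lambda\,\big(\beta B_t(0)-T_{q_t}(0)\big),\qquad\tau=\inf\{t:L_t\ge1\}.$$
For $\beta$ close to $1$ we have $L_0<1$.

By induction, $L_t\ge\sqrt\lambda\,T_{q_t}(0)>0$. Indeed, this bound at time $t$ gives $L_{t+1}\ge\sqrt\lambda\,B_t(0)\ge\sqrt\lambda\,T_{q_{t+1}}(0)$.

By (3), the increment $\beta L_{t+1}-L_t$ is uniformly $O(\lambda)$ and has conditional mean zero under $\mathbb P$. Thus $\beta^tL_t$ is a nonnegative martingale, from any starting history. Optional stopping gives $\ell(\tau|h_t)\le L_t$ at every history before the alarm.

**Step 4: incentives.** Put $D^i_t=L_t-\sqrt\lambda\,T_{q_t}(\mathbf 1_i)$. By (3),
$$\beta B_t(0)-\beta B_t(\mathbf 1_i)=T_{q_t}(0)-T_{q_t}(\mathbf 1_i)+\sqrt\lambda\,f^i_{q_t}(Y_t).$$
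Consequently,
$$\beta D^i_{t+1}\ge\beta L_{t+1}-\sqrt\lambda\,\beta B_t(\mathbf 1_i)=D^i_t+\lambda f^i_{q_t}(Y_t).$$
For $t<\tau$ we also have $\beta D^i_{t+1}\le\beta L_{t+1}\le\beta+O(\lambda)$. Lemma 2, applied after $h_t$, gives
$$e^i(\tau|h_t)\le L_t-D^i_t+O(\lambda)=\sqrt\lambda\,T_{q_t}(\mathbf 1_i)+O(\lambda),$$
uniformly over histories before the alarm.

At $t=0$ we obtain $\ell\le x_0\sqrt\lambda$ and $e^i\le x_i\sqrt\lambda+O(\lambda)$. If $T_q(\mathbf 1_i)\le x_i$ for all $q$, the same bound holds for $\bar e^i$. ∎

### D.2 Proof of Theorem 4: from tests to potentials

Let the tests $\tau_n$ attain $x$. We drop the index $n$ from $\beta$ and $\lambda$. For a test $\tau$, define the affine function
$$\Lambda_\tau(q)=(1-|q|)\ell(\tau)+\sum_iq_ie^i(\tau)=\ell(\tau)+\sum_iq_iG^i(\tau),$$
and let
$$J_n(q)=\lambda^{-1/2}\inf_h\Lambda_{\tau_n|h}(q).$$
Each $J_n$ is concave, and $0\le J_n\le B_x+o(1)$ on $Q$. By (F3), a subsequence converges locally uniformly on $\operatorname{int}Q$. The limit extends to a continuous concave function $J$ on $Q$, with $0\le J\le B_x$.

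**Step 1: a Bellman inequality.** Fix a direction $(\xi,\mu)$ and a compact set $K\subset\operatorname{int}Q$. Let $q\in K$, and take $n$ large. Let $\tilde\alpha^i$ put weight $\sqrt\lambda\,\nu_i/q_i$ on $\alpha^i$ and the rest on $w^i$. Then
$$q_i\,p^i_{\tilde\alpha^i}=p\,(q_i+\sqrt\lambda\,\xi^i),\qquad\sum_iq_ig^i(\tilde\alpha^i)=\sqrt\lambda\,\mu.$$
For any test $\tau\ge1$, we have
$$\ell(\tau)=\beta E_p[\ell(\tau|Y)],\qquad G^i(\tau)\ge\lambda g^i(\tilde\alpha^i)+\beta\sum_yp^i_{\tilde\alpha^i}(y)\,G^i(\tau|y).$$
Multiplying the $i$th inequality by $q_i$ and adding gives
$$\Lambda_\tau(q)\ge\lambda^{3/2}\mu+\beta E_p\big[\Lambda_{\tau|Y}(q+\sqrt\lambda\,\xi(Y))\big].$$
Histories after the alarm have $\Lambda(q)=1-|q|$, which is bounded away from zero on $K$. The infimum defining $J_n$ is $O(\sqrt\lambda)$, so for large $n$ these histories do not affect it. Hence
$$J_n(q)\ge\lambda\mu+\beta E_p\big[J_n(q+\sqrt\lambda\,\xi)\big]\qquad\text{for all }q\in K.\tag{4}$$

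**Step 2: smoothing.** Let $U$ have a smooth density with compact support in $\operatorname{int}Q$. For $\epsilon\in(0,1)$, define
$$\mathcal SF(q)=\frac1{1-\epsilon}\,E\big[F((1-\epsilon)q+\epsilon U)\big].$$
For $q$ in a small convex neighborhood of $Q$, the argument of $F$ stays in a compact subset of $\operatorname{int}Q$. On that neighborhood, $\mathcal SJ_n$ and $\mathcal SJ$ are smooth and concave. Differentiating the density shows that $\mathcal SJ_n\to\mathcal SJ$ uniformly, together with all derivatives.

Apply (4) to the direction $(1-\epsilon)(\xi,\mu)$, average over $U$, and divide by $1-\epsilon$. For $q\in Q$, this gives
$$\mathcal SJ_n(q)\ge\lambda\mu+\beta E_p\big[\mathcal SJ_n(q+\sqrt\lambda\,\xi)\big].$$
Expand to second order, using $E_p[\xi]=0$. The remainder is $O(\lambda^{3/2})$. Dividing by $\lambda$ and letting $n\to\infty$ yields
$$\mathcal SJ(q)\ge\mu+\tfrac12E_p\big[\xi^\top\nabla^2\mathcal SJ(q)\,\xi\big].$$

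Set $\psi_\epsilon=\mathcal SJ+\epsilon(2-\|q\|^2)$. Its Hessian is negative definite. Since the direction was arbitrary, Lemma 1 gives $\psi_\epsilon\ge\epsilon+\Gamma(-\nabla^2\psi_\epsilon)$ on $Q$. So $\psi_\epsilon$ is a potential.

As $\epsilon\to0$, $\psi_\epsilon\to J\le B_x$ uniformly on $Q$, by uniform continuity of $J$. Thus $x\in\mathcal R_{\rm NE}$.

**Step 3: perfection.** Suppose the tests attain $x$ perfectly. Then $\Lambda_{\tau_n|h}(\mathbf 1_i)\le(x_i+o(1))\sqrt\lambda$, uniformly in $h$. Taking infima and limits gives
$$J((1-t)q'+t\mathbf 1_i)\le(1-t)J(q')+tx_i\qquad\text{for }q'\in\operatorname{int}Q,\ t\in[0,1).$$
If $J$ is differentiable at $q'$, its tangent plane $T'$ there therefore satisfies $T'(\mathbf 1_i)\le x_i$. By concavity, $T'\ge J$ on $Q$.

Fix $q\in Q$ and put $q'=(1-\epsilon)q+\epsilon U$. By (F3), $J$ is almost surely differentiable at $q'$, and $\nabla\mathcal SJ(q)=E[\nabla J(q')]$. Hence
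$$\mathcal SJ(q)+\langle\nabla\mathcal SJ(q),\mathbf 1_i-q\rangle=\mathcal SJ(q)+E\big[T'(\mathbf 1_i)-T'(q)\big]\le x_i+\mathcal SJ(q)-J(q).$$
The quadratic term in $\psi_\epsilon$ adds at most $3\epsilon$ to this tangent value. So the tangent planes of $\psi_\epsilon$ satisfy $T_q(\mathbf 1_i)\le x_i+o(1)$ as $\epsilon\to0$, uniformly in $q$. Thus $x\in\mathcal R_{\rm SP}$. ∎

### D.3 Proofs of the explicit frontiers

Write $m=m_{\rm SP}$. We have $m'=-m(z+m)<0$ and $1+m'=\operatorname{Var}(Z\mid Z\le z)>0$. Thus $X_0-m(X_1-X_0)$ increases in both $X_0$ and $X_1$. Also, $m$ maps $\mathbb R$ onto $(0,\infty)$.

**Proof of Theorem 5(1).** The sets $\mathcal G_\bullet$ are closed, so we may assume that $x$ has a potential $\psi$. Put
$$\chi(t)=\sqrt2\,\psi(t\mathbf 1_i)/\sigma_i,\qquad(X_0,X_1)=\sqrt2\,(x_0,x_i)/\sigma_i.$$
By Lemma 1, $\chi>0$ and $\chi''<-1/\chi$ on $[0,1]$. Moreover, $\chi(t)\le(1-t)X_0+tX_1$.

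Let $I=\phi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. Then $I'=-\Phi^{-1}$ and $I''=-1/I$. For $k\in(0,1]$, the function $I_k(t)=I(k(1-t))/k$ satisfies $I_k''=-1/I_k$ on $(0,1)$ and $I_k(1)=0$. We claim that
$$\chi(0)\ge I_k(0)\quad\Longrightarrow\quad\chi\ge I_k\text{ on }[0,1].\tag{5}$$
Otherwise $\chi-I_k$ has a negative interior minimum. At that point $\chi''\ge I_k''=-1/I_k>-1/\chi$, a contradiction.

For NE, apply (5) with $k=1$, at the point $t=1-\Phi(z)$ where $z=X_1-X_0$. This gives $\phi(z)\le X_0+z(1-\Phi(z))$, as required.

For SP, choose $z$ with $m(z)=\chi(0)$, and let $k=\Phi(z)$. Then $I_k(0)=\chi(0)$, so (5) implies $\chi'(0)\ge I_k'(0)=z$. The constraint $T_0(\mathbf 1_i)\le x_i$ gives
$$X_1\ge\chi(0)+\chi'(0)\ge m(z)+z.$$
We also have $X_0\ge m(z)$. The increasing function $X_0-m(X_1-X_0)$ vanishes at $(m(z),m(z)+z)$, so it is nonnegative at $(X_0,X_1)$. ∎

**Proof of Theorem 5(2).** Put $\rho=\sigma r$, and take $\beta$ close enough to $1$ that $D_0<1$. Let $k=1$ for NE and $k=\Phi(z)$ for SP. Define the convex function
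$$V(D)=D+k^{-1}E[(\rho Z-D)^+].$$
Since $E[(Z+z)^+]=\phi(z)+z\Phi(z)$, we have $V(D_0)=\rho\,m_\bullet(z)$.

For NE, $V(D)=E[\max\{D,\rho Z\}]\ge0$. For SP, $V'(D)=1-\Phi(-D/\rho)/k$ vanishes at $D_0$, so $D_0$ minimizes $V$. In both cases $V(D)\ge D^+$, and
$$V(D_{t+1})\le V\big((D_t+\lambda f(Y_t))/\beta\big).$$

Let $F(u)=E[(\beta\rho Z-u)^+]$. Then $\beta V(u/\beta)=u+F(u)/k$ and $|F'''|\le(\beta\rho)^{-2}=O(1/\lambda)$. Let $Z'$ be an independent copy of $Z$. The variables $f(Y)$ and $\sigma Z'$ have the same first two moments. Taylor's formula, as in Lindeberg's replacement argument, gives
$$E_p[F(D+\lambda f)]=E[F(D+\lambda\sigma Z')]+O(\lambda^2)=E[(\rho Z-D)^+]+O(\lambda^2),$$
uniformly in $D$. The second equality uses $\beta^2\rho^2+\lambda^2\sigma^2=\rho^2$. Hence
$$\beta\,\mathbb E[V(D_{t+1})\mid h_t]\le V(D_t)+O(\lambda^2).$$

Iterating up to the alarm gives $\ell(\tau|h_t)\le V(D_t)+O(\lambda)$ at every earlier history. By Lemma 2,
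$$e^i(\tau|h_t)\le V(D_t)-D_t+O(\lambda).$$
At $t=0$ these bounds give
$$\ell\le\rho X_0+O(\lambda),\qquad e^i\le\rho\,(m_\bullet(z)+z)+O(\lambda)\le\rho X_1+O(\lambda).$$
For SP, $D_t\ge D_0$ and $V(D)-D$ is decreasing, so the slack bound holds after every history. Finally, $\rho/\sqrt\lambda\to\sigma/\sqrt2$. The point is therefore attained, and it lies in $\mathcal R_\bullet$ by Theorem 4. ∎

**Proof of Corollary 1.** The set $\mathcal R_\bullet$ is closed, nonempty and contained in $\mathbb R_+^{N+1}$, so the minimum exists. By Theorem 4, a minimizer is attained along every sequence $\beta_n\to1$. This bounds the limit superior by the minimum.

If the limit inferior is $c$, then $(c,\dots,c)$ is attained along some sequence. It therefore belongs to $\mathcal R_\bullet$. Hence the limit exists and equals the minimum.

For the explicit bounds, apply Theorem 5 with equal coordinates, using $m_{\rm NE}(0)=1/\sqrt{2\pi}$ and $m_{\rm SP}(0)=\sqrt{2/\pi}$. A common score of variance zero is covered by Theorem 2. For $z=0$, the SP test of Theorem 5 is the test (2). ∎
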